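# Closing the local-global gap in sparsity modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patch-based denoisers assume that every small patch of a signal is nearly sparse in a dictionary, and then treat the patches separately. Their error can exceed that of the best global estimator by a factor proportional to the signal length $N$. We show that for one-dimensional signals this gap can be closed for every dictionary. A dynamic programming algorithm attains the minimax error over approximately patch-sparse signals, up to the local sparsity $s$ and two logarithmic factors. It needs no incoherence and adapts to the tolerance of the model. For fixed $s$ and any inverse-polynomial tolerance, it runs in polynomial time. If one-way functions exist, the result extends neither to zero tolerance, even for an orthonormal dictionary, nor to images. We also prove that it is undecidable whether a given orthonormal dictionary admits a nonzero periodic patch-sparse signal.

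## 1 Introduction

### 1.1 The need for an optimal global pursuit

Sparse representations enter signal and image restoration mostly through patches. One extracts all overlapping patches, approximates each by a few atoms of a dictionary, and averages the results [11]. This local patch averaging (LPA) ignores the fact that neighboring patches share almost all their samples. Several methods try to recover the lost information, by imposing the prior on the final estimate [22] or by reducing the disagreement between patches [21]. Local and global processing are compared in [8].

Convolutional sparse coding changes the model instead. It assumes a sparse representation in a global shift-invariant dictionary, and has recovery guarantees under coherence conditions [18].

Batenkov, Romano and Elad [2] studied the patch assumption itself. They showed that the signals with all patches sparse form a union of subspaces. They exhibited a *local-global gap* between LPA and global projection when the supports are known, and proposed global pursuits that performed well in experiments. They left open the justification of such pursuits, the treatment of approximately sparse patches, and the question of when the model is nontrivial. Behind the first two lies a basic question. How well can patch-sparse signals be denoised, and can an efficient algorithm do that well?

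General statistical theory does not supply such an algorithm. The minimax error over a star-shaped set is determined by its local entropy [20], but the estimators used there rely on packings that can be exponentially large. Polynomial-time near-minimax estimators are known for a class of symmetric convex bodies [17]. The patch-sparse model is not convex, and may consist of exponentially many subspaces.

### 1.2 Content and organization of the paper

We answer the question in the one-dimensional periodic setting of [2]. Let $\mathsf R(\varepsilon)$ be the minimax error, at noise level $\sigma$, over signals whose patches are $s$-sparse up to a total error $\varepsilon$. Our main result, Theorem 1, applies to every dictionary with $m$ atoms. For any resolution $\tau\le\sigma$ it gives one estimator satisfying

$$
\mathbb E\|\hat x-x\|^2\le C\,s\,\log(mN\sigma/\tau)\,\log N\cdot\bigl(\mathsf R(\varepsilon)+\sigma^2\bigr)
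$$

on all these classes with $\varepsilon\ge\tau$ simultaneously. The constant $C$ is absolute, and the running time is $(mN\sigma/\tau)^{O(s)}$.

The estimator selects a few anchor patches and joins them by *bridges*, the interpolants that fit the model best. The analysis rests on an exchange argument. Wherever the signal is far from a bridge, the two can be swapped without worsening the fit to the model, and swaps on different intervals are independent. So if many anchors are needed, the model contains a large hypercube, and every estimator must have a large error.

Section 2 defines the model and its effective number of degrees of freedom. Section 3 presents the algorithm and proves Theorem 1, and Section 4 gives examples. Section 5 shows, assuming one-way functions, that the positive tolerance and the restriction to one dimension are both needed. It also proves, unconditionally, that nontriviality of the exact model is undecidable. Section 6 discusses related methods and open problems. The longer constructions are in the appendices.

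## 2 Approximate local-global sparsity

### 2.1 Preliminaries

A signal $x\in\mathbb R^N$, $N\ge2$, is extended periodically. Its $i$-th patch is $R_ix=(x_i,\dots,x_{i+n-1})$, so that $\sum_{i=1}^N R_i^TR_i=nI$. Given a dictionary $D\in\mathbb R^{n\times m}$ and $1\le s\le\min(m,n)$, the set of sparse patches is

$$\mathcal V_s=\{D\alpha:\ \|\alpha\|_0\le s\}.$$

We observe $y=x+\xi$ with $\xi\sim\mathcal N(0,\sigma^2I)$ and $\sigma$ known. Unmarked norms are Euclidean, $e_j$ is the $j$-th coordinate vector, and $\Phi$ is the standard normal distribution function.

### 2.2 The approximate model

**Definition 1.** The *defect* of a signal and the *model of tolerance* $\varepsilon\ge0$ are

$$
\delta(x)=\Bigl(\frac1n\sum_{i=1}^N\operatorname{dist}(R_ix,\mathcal V_s)^2\Bigr)^{1/2},\qquad
\mathcal M_\varepsilon=\{x\in\mathbb R^N:\ \delta(x)\le\varepsilon\}.
$$

The *minimax error* is $\mathsf R(\varepsilon)=\inf_{\hat x}\sup_{x\in\mathcal M_\varepsilon}\mathbb E\|\hat x-x\|^2$. The infimum is over all estimators, efficient or not.

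The set $\mathcal M_0$ is the globalized model of [2], and $\delta^2$ is the patch penalty of [11] at fixed sparsity. In the notation of [2], with global dictionary $D_G$ and disagreement matrix $M$, Pythagoras' theorem gives

$$\delta(x)^2=\min_{\|\Gamma\|_{0,\infty}\le s}\Bigl\{\|x-D_G\Gamma\|^2+\tfrac1n\|M\Gamma\|^2\Bigr\}.$$

Thus $\mathcal M_\varepsilon$ formalizes the model with small disagreement suggested in [2, Section 6.2].

**Lemma 1.** We have $\delta(cx)=|c|\,\delta(x)$ and $|\delta(x)-\delta(x')|\le\|x-x'\|$.

*Proof.* The distance to the cone $\mathcal V_s$ is homogeneous and 1-Lipschitz. Apply the triangle inequality and $\sum_i\|R_i(x-x')\|^2=n\|x-x'\|^2$. ∎

### 2.3 Degrees of freedom

When the supports are known, the oracle error is $\sigma^2$ times the dimension of a subspace. The following quantity replaces that dimension when they are unknown. It counts independent local choices that the noise can hide.

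**Definition 2.** Consider vectors $\psi_1,\dots,\psi_K$ of norm at most $\sigma$, supported on pairwise disjoint cyclic intervals. Suppose that for some $x_0$ all $2^K$ signals $x_0+\sum_j\pm\psi_j$ lie in $\mathcal M_\varepsilon$. We denote by $\operatorname{dof}(\varepsilon)$ the supremum of $\sigma^{-2}\sum_j\|\psi_j\|^2$ over all such families.

**Proposition 1.** $\ \min(\varepsilon^2,N\sigma^2)\le\sigma^2\operatorname{dof}(\varepsilon)\le7\,\mathsf R(\varepsilon)$.

*Proof.* By Lemma 1, $\delta(x)\le\|x\|$. Taking $x_0=0$ and $\psi_j=\min(\varepsilon/\sqrt N,\sigma)\,e_j$ gives the first inequality.

The second is Assouad's argument [1]. Let $x=x_0+\sum_j\beta_j\psi_j$ with independent uniform signs. The $\psi_j$ are orthogonal, so only $\langle y-x_0,\psi_j\rangle$ carries information on $\beta_j$. Hence any guess of $\beta_j$ errs with probability at least $\Phi(-\|\psi_j\|/\sigma)\ge\Phi(-1)>1/7$. Apply this to the guess $\operatorname{sign}\langle\hat x-x_0,\psi_j\rangle$. When it errs, the component of $\hat x-x$ along $\psi_j$ has norm at least $\|\psi_j\|$. Sum over $j$. ∎

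## 3 A globalized pursuit

### 3.1 Bridges

Throughout this section $N=nT$ for an integer $T$. Given an *offset* $o\in\{1,\dots,n\}$, a signal is the concatenation of its non-overlapping *tiles* $u_t=R_{o+tn}x$, $t=1,\dots,T$. Every patch lies within two consecutive tiles. For $v,w\in\mathbb R^n$ put

$$
\operatorname{cost}(v,w)=\frac1n\sum_{j=0}^{n-1}\operatorname{dist}\bigl((v_{j+1},\dots,v_n,w_1,\dots,w_j),\mathcal V_s\bigr)^2 .
$$

Then, with $u_{T+1}=u_1$,

$$\delta(x)^2=\sum_{t=1}^T \operatorname{cost}(u_t,u_{t+1}).\tag{1}$$

**Definition 3.** Let finite sets $\mathcal U_i\subset\mathbb R^n$ be given for $i\in\mathbb Z/N$. Fix an offset $o$ and indices $1\le a\le b\le T$. Among all sequences $(u_a,\dots,u_b)$ with $u_t\in\mathcal U_{o+tn}$ and with prescribed first and last terms, the *bridge* is the one minimizing $\sum_{t=a}^{b-1}\operatorname{cost}(u_t,u_{t+1})$. Ties are broken lexicographically.

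**Definition 4.** A *chain* $z$ with $K(z)$ links consists of an offset, a partition of $\{1,\dots,T\}$ into $K(z)$ intervals, and one bridge on each interval. We identify it with the signal obtained by concatenating these bridges.

Consecutive links are not required to match. A link of any length is specified by its interval and two tiles.

Fix a resolution $0<\tau\le\sigma$, and set

$$\rho=5\sigma\sqrt N,\qquad U=\bigl(11\,m\sqrt s\,N\sigma/\tau\bigr)^s,\qquad \Lambda=\log(2NU^2).$$

In the span of each set of $s$ atoms, fix a cubic lattice of mesh $\tau/\sqrt{sN}$. Let $\mathcal L$ be the union of these lattices. Every point of $\mathcal V_s$ is within $\tau/\sqrt N$ of $\mathcal L$, and every ball of radius $\rho$ contains at most $U$ points of $\mathcal L$.

> **Algorithm 1: Bridge pursuit.** The input is $y,D,s,\sigma,\tau$.
>
> 1. Draw $g\sim\mathcal N(0,\sigma^2I)$ and put $y'=y+g$, $y''=y-g$.
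> 2. Let $\mathcal U_i=\{u\in\mathcal L:\ \|u-R_iy'\|\le\rho\}$, and compute all bridges. If there is no chain, return $y$.
> 3. Find a chain $\hat z$ minimizing $\|y''-z\|^2+16\sigma^2\Lambda\,K(z)$.
> 4. Return the projection $\hat x$ of $\hat z$ onto the ball of radius $\rho$ centered at $y$.

The vectors $y'$ and $y''$ are independent, each with law $\mathcal N(x,2\sigma^2I)$. The first is used only to build the sets $\mathcal U_i$. This removes the need for any bound on the amplitude of $x$.

**Theorem 1 (Near-minimax denoising for every dictionary).** Algorithm 1 uses $(mN\sigma/\tau)^{O(s)}$ arithmetic operations. There is an absolute constant $C$ such that for every $D$ and $s$, every multiple $N$ of $n$, and every $\varepsilon\ge\tau$,

$$
\frac{\sigma^2}{7}\operatorname{dof}(\varepsilon)\ \le\ \mathsf R(\varepsilon)\ \le\ \sup_{x\in\mathcal M_\varepsilon}\mathbb E\|\hat x-x\|^2\ \le\ C\,s\log\Bigl(\frac{mN\sigma}{\tau}\Bigr)\log N\cdot\sigma^2\bigl(1+\operatorname{dof}(\varepsilon)\bigr).
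$$

If $\mathcal M_0\ne\{0\}$ or $\varepsilon\ge\sigma$, then $\operatorname{dof}(\varepsilon)\ge1$, and the comparison with $\mathsf R(\varepsilon)$ is purely multiplicative. The rest of this section proves the theorem.

### 3.2 Few bridges suffice

**Lemma 2.** Let $\tau\le\varepsilon\le\sigma\sqrt N$ and $x\in\mathcal M_\varepsilon$. Suppose that $\|y'-x\|\le3\sigma\sqrt N$. Then there is a chain $z_0$ with $K$ links such that

$$
K\le1+64\,\lceil\log_2(10N)\rceil\operatorname{dof}(\varepsilon),\qquad \|z_0-x\|^2\le8\varepsilon^2+2K\sigma^2 .
$$

*Proof.* **Rounding.** The average of $\sum_t\operatorname{dist}(R_{o+tn}x,\mathcal V_s)^2$ over the $n$ offsets is $\delta(x)^2$. Fix an offset for which this sum is at most $\varepsilon^2$. Move each tile of $x$ to a nearest point of $\mathcal V_s$, and then to a nearest point $u_t$ of $\mathcal L$. We have

$$\|u_t-R_{o+tn}y'\|\le\tau/\sqrt N+\varepsilon+3\sigma\sqrt N\le\rho,$$

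so $u_t\in\mathcal U_{o+tn}$. The signal $\bar x$ with tiles $u_t$ satisfies $\|\bar x-x\|\le\varepsilon+\tau\le2\varepsilon$. By Lemma 1, $\delta(\bar x)\le3\varepsilon$.

**Greedy partition.** For $a\le b$, let $\phi[a,b]\in\mathbb R^N$ be the change in $\bar x$ when $(u_a,\dots,u_b)$ is replaced by the bridge with the same ends. It is supported on the tiles strictly between $a$ and $b$.

Put $a_1=1$. Given $a_j$, let $a_{j+1}$ be the smallest $b\in(a_j,T]$ with $\|\phi[a_j,b]\|>\sigma$. If there is none, stop and set $K=j$, $a_{K+1}=T+1$. Then

$$z_0=\bar x+\sum_{j=1}^K\phi[a_j,a_{j+1}-1]$$

is a chain with $K$ links. The summands have disjoint supports and norm at most $\sigma$. Hence $\|z_0-\bar x\|^2\le K\sigma^2$, which gives the error bound.

**Exchange.** It remains to bound $K$. For $j<K$ put $\phi_j=\phi[a_j,a_{j+1}]$. These vectors are supported on disjoint intervals, and they vanish on the tiles $a_1,\dots,a_K$.

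Adding $\phi_j$ affects only the terms $a_j\le t<a_{j+1}$ of (1), and no other $\phi_i$ affects these terms. By the definition of a bridge, their sum does not increase. Therefore

$$
\delta\Bigl(\bar x+\sum_{j\in J}\phi_j\Bigr)\le3\varepsilon\qquad\text{for every }J\subset\{1,\dots,K-1\}.\tag{2}
$$

**Rescaling.** Each $\mathcal U_i$ has diameter at most $2\rho$, so $\sigma<\|\phi_j\|\le2\rho\sqrt T\le10N\sigma$. Let $I=\lceil\log_2(10N)\rceil$. For some $i\in\{1,\dots,I\}$, the set

$$J_i=\{j:\ 2^{i-1}\sigma<\|\phi_j\|\le2^i\sigma\}$$

has at least $(K-1)/I$ elements. Put

$$
\psi_j=2^{-i-2}\phi_j\quad(j\in J_i),\qquad x_0=2^{-i-1}\bar x+\sum_{j\in J_i}\psi_j .
$$

Each signal $x_0+\sum_{j\in J_i}\pm\psi_j$ is $2^{-i-1}$ times a signal in (2). Since $2^{-i-1}\le1/4$, it lies in $\mathcal M_\varepsilon$. Moreover $\sigma/8<\|\psi_j\|\le\sigma/4$. Definition 2 now gives $\operatorname{dof}(\varepsilon)\ge(K-1)/(64I)$. ∎

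### 3.3 Performance guarantee

The next lemma is a standard model selection bound [5]. We include its short proof.

**Lemma 3.** Conditionally on $y'$, every chain $z_0$ satisfies

$$\mathbb E\|\hat z-x\|^2\le3\|z_0-x\|^2+32\sigma^2\Lambda K(z_0).$$

*Proof.* There are at most $n(TU^2)^K\le(NU^2)^K$ chains with $K$ links, so $\sum_ze^{-\Lambda K(z)}\le1$. Let $\xi''=y''-x$ and $\theta=1/(16\sigma^2)$. For every fixed $v$,

$$\mathbb E\exp\bigl(\theta\,[\,2\langle\xi'',v\rangle-\tfrac14\|v\|^2\,]\bigr)=1.$$

The set of chains depends only on $y'$. Consequently

$$W=\max_z\bigl[\,2\langle\xi'',z-z_0\rangle-\tfrac14\|z-z_0\|^2-16\sigma^2\Lambda K(z)\bigr]$$

satisfies $\mathbb Ee^{\theta W}\le1$, and so $\mathbb EW\le0$. The minimality of $\hat z$ gives

$$
\|\hat z-x\|^2\le\|z_0-x\|^2+\tfrac14\|\hat z-z_0\|^2+W+16\sigma^2\Lambda K(z_0).
$$

Use $\frac14\|\hat z-z_0\|^2\le\frac12\|\hat z-x\|^2+\frac12\|z_0-x\|^2$, rearrange, and take expectations. ∎

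*Proof of Theorem 1.* Each cost is computed by trying at most $m^s$ supports for each of $n$ patches. For each offset, the bridges are shortest paths in a layered graph with at most $TU$ vertices. Step 3 is solved by the recursion

$$F(0)=0,\qquad F(b)=\min\bigl\{F(a-1)+\|y''|_{[a,b]}-w\|^2+16\sigma^2\Lambda\bigr\},$$

where the minimum is over $a\le b$ and bridges $w$ on the tiles $a,\dots,b$. The total number of operations is $(NU)^{O(1)}$.

The first inequality of the theorem is Proposition 1, and the second holds by definition. For the third, note that $\|\hat x-x\|\le\rho+\|\xi\|$ always. If $\varepsilon>\sigma\sqrt N$, the error is therefore at most $36N\sigma^2\le36\sigma^2\operatorname{dof}(\varepsilon)$.

Let $\varepsilon\le\sigma\sqrt N$, and consider the events $E_1=\{\|y'-x\|\le3\sigma\sqrt N\}$ and $E_2=\{\|\xi\|\le\rho\}$. On $E_1$ a chain exists. On $E_2$ the ball in Step 4 contains $x$, so the projection does not increase the error. Hence

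$$\|\hat x-x\|^2\le\|\hat z-x\|^2\,\mathbf 1_{E_1}+(\rho+\|\xi\|)^2\,\mathbf 1_{E_1^c\cup E_2^c}.$$

The chi-square tail bound gives $\mathbb P(E_1^c\cup E_2^c)\le2e^{-N/2}$. By Cauchy–Schwarz, the second term has expectation $O(\sigma^2Ne^{-N/4})=O(\sigma^2)$. By Lemmas 2 and 3, the first has expectation at most

$$24\varepsilon^2+38\sigma^2\Lambda\bigl(1+64\lceil\log_2(10N)\rceil\operatorname{dof}(\varepsilon)\bigr).$$

Finally, $\varepsilon^2\le\sigma^2\operatorname{dof}(\varepsilon)$ by Proposition 1, and $\Lambda=O(s\log(mN\sigma/\tau))$. ∎

## 4 Examples

### 4.1 The Fourier basis

Here the local-global gap is of order $N$. Let $D$ be the real orthonormal Fourier basis, with $12s\le n$. The cyclic left rotation $\Pi$ of a patch maps $\mathcal V_s$ into $\mathcal V_{2s}$, and

$$R_{i+1}x-\Pi R_ix=(x_{i+n}-x_i)\,e_n .$$

The entries of $D$ are bounded by $\sqrt{2/n}$, so $\operatorname{dist}(e_n,\mathcal V_{3s})^2\ge1-6s/n\ge1/2$. It follows that $\sum_i(x_{i+n}-x_i)^2\le8n\,\delta(x)^2$.

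Apply the discrete Poincaré inequality on each residue class modulo $n$. It shows that $x$ is within $N\delta(x)$ of the space of $n$-periodic signals. Projecting onto that space gives $\mathsf R(\sigma/N)\le(n+1)\sigma^2$. For fixed $n$ and $\tau=\sigma/N$, Algorithm 1 therefore has error $O(\sigma^2\log^2N)$ on $\mathcal M_{\sigma/N}$.

LPA, with any local pursuit, computes each output sample from $2n-1$ observations. Its worst-case error over constant signals alone is at least $N\sigma^2/(2n-1)$.

### 4.2 Piecewise constant signals

Let $D$ be the Heaviside dictionary and $s=2$. Signals that are constant on each tile belong to $\mathcal M_0$, so $\operatorname{dof}(0)\ge N/n$. Denoising the tiles separately already gives error $O(\sigma^2(N/n)\log n)$ on $\mathcal M_0$. In the worst case over this model, the gap is thus at most logarithmic.

### 4.3 Sign patterns

Let the atoms be all vectors in $\{\pm1\}^n$, with $n\ge2$ and $s=1$. Then $\mathcal M_0$ consists of the multiples of sign sequences. The oracle that knows the supports has error $\sigma^2$, whereas $\operatorname{dof}(0)=N$. This is why Theorem 1 compares with the minimax error: a comparison with the oracle is false for general dictionaries.

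## 5 Limits of globalized pursuit

Theorem 1 concerns one-dimensional signals, and its running time diverges as the tolerance tends to zero. We now show that both restrictions are inherent.

In this section $\sigma=1$. A denoiser is *efficient* if it is a randomized algorithm that reads $y$ to polynomially many bits and runs in time polynomial in $N$. It may depend on $D$, and its output need not belong to the model.

### 5.1 Orthonormal dictionaries can compute

For an orthonormal dictionary the local pursuit is thresholding, and the coherence and restricted isometry constants vanish. The global model can nevertheless simulate arbitrary computations.

**Definition 5.** A *linear machine* on $\mathbb R^d$ is a finite list of rules. A rule consists of a rational subspace $G$, its *guard*, and a rational matrix $A$. A *run* is a sequence $(\zeta_j)$ such that for each $j$ some rule has $\zeta_j\in G$ and $\zeta_{j+1}=A\zeta_j$.

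**Theorem 2.** From a linear machine one can compute a rational orthogonal matrix $D$, a sparsity $s$, and a map $E:\mathbb R^d\to\mathbb R^\ell$ with the following properties.

1. The map $E$ writes each coordinate in two fixed positions and fills the rest with zeros.
2. If $\ell\nmid N$, then $\mathcal M_0=\{0\}$.
3. If $\ell\mid N$, then $\mathcal M_0$ consists exactly of the cyclic shifts of $(E\zeta_1,\dots,E\zeta_{N/\ell})$, where $(\zeta_j)$ ranges over the runs of period $N/\ell$.

The proof is in Appendix A. We program these machines by finite automata.

**Definition 6.** A *word system* is a deterministic finite automaton that reads pairs of letters from $\{1,\dots,B\}$, $B\ge3$, and rejects the empty word. Each accepting state has a label in $\{-1,0,1\}$. For words $u,u'$ of equal length $h$, there is a *step* $u\to u'$ if the automaton accepts $(u_1,u_1')\cdots(u_h,u'_h)$. The step inherits the label of the final state. A *cycle* is a closed walk of steps.

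**Proposition 2.** From a word system one can compute a rational orthogonal $D$ and integers $s,\ell$ with the following properties.

1. A cycle of $t$ steps on words of length $h$, with labels $\beta_1,\dots,\beta_t$, determines a nonzero signal $\sum_j\beta_j\psi_j+r$ of length $N=\ell(2h+2)t$.
2. The $\psi_j$ depend only on $h$ and $t$, and are computable in time polynomial in $N$. They have disjoint supports and norms in $[1/2,1]$. The vector $r$ vanishes on these supports, and $\|r\|_\infty\le2^{-h}$.
3. For every $N$, the nonzero elements of $\mathcal M_0$ are exactly the nonzero multiples of cyclic shifts of such signals of length $N$.

This is proved in Appendix B. Its first consequence is that no algorithm can recognize the dictionaries with a nontrivial model, called "good" in [2], when the length is left free.

**Theorem 3.** It is undecidable, given a rational orthogonal $D$ and $s$, whether $\mathcal M_0\ne\{0\}$ for some $N$.

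*Proof.* Given a Turing machine, let a word hold a configuration and a binary counter on two tracks. Allow two kinds of steps. The first makes one move and increments the counter without overflow. The second resets a halting configuration to the initial one on blank tape, and the counter to zero. A finite automaton checks both kinds.

Every cycle contains a reset, and a halting computation lies between consecutive resets. Conversely, a halting computation gives a cycle on sufficiently long words. So a cycle exists exactly when the machine halts. Apply Proposition 2. ∎

### 5.2 Zero tolerance

We use two standard facts from cryptography. If one-way functions exist, there is a pseudorandom generator $G:\{0,1\}^k\to\{0,1\}^{k+1}$ [14]. Next, start from $w_0=w$, and define $(b_i,w_i)=G(w_{i-1})$ and $\beta_i(w)=(-1)^{b_i}$. For uniform $w$, no randomized polynomial-time test distinguishes polynomially many of the $\beta_i(w)$ from independent uniform signs with non-negligible advantage [12, Section 3.3.2].

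The following lemma is proved in Appendix C.

**Lemma 4.** For every integer $a\ge3$ there are a word system and an integer $\gamma$ with the following properties.

1. Every word has at most one successor, and words of length one have none.
2. A word of length $h$ on a cycle displays a *time* in $\mathbb Z/h^a$, which increases by one at each step. The final state of the automaton tells whether a step starts at the maximal time $h^a-1$.
3. Let $w\in\{0,1\}^k$, $k\ge2$ and $h\ge k^\gamma$. There is a cycle of $h^a$ steps on words of length $h$, starting at time zero, in which step number $ih^2$ has label $\beta_i(w)$ for $1\le i\le h^{a-2}$. All its other labels are zero.

We also need an upper bound for unrestricted estimators and a lower bound for efficient ones.

**Lemma 5.** Let $\mathcal C$ be a union of $K$ lines through the origin, and let $\hat x$ be a point of $\mathcal C$ nearest to $y$. Then

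$$\mathbb E\|\hat x-x\|^2\le18\operatorname{dist}(x,\mathcal C)^2+16(1+\log K).$$

*Proof.* Let $x^*\in\mathcal C$ be nearest to $x$. Let $Z$ be the largest norm of the projection of $\xi$ onto the span of $x^*$ and one of the lines. From $\|\hat x-x^*\|^2\le2\langle y-x^*,\hat x-x^*\rangle$ we get $\|\hat x-x\|\le3\|x-x^*\|+2Z$. Since $\mathbb P(Z^2>t)\le Ke^{-t/2}$, we have $\mathbb EZ^2\le2+2\log K$. ∎

**Lemma 6.** Suppose that for each $k$ and each $w\in\{0,1\}^k$ we have a signal

$$x^w=x_0+\sum_{i=1}^K\beta_i(w)\psi_i+r^w .$$

Assume that $x_0,\psi_1,\dots,\psi_K$ are rational and computable from $k$ in time polynomial in $k$. Assume that the $\psi_i$ have disjoint supports and norms in $[c,1]$, for a constant $c>0$. Assume finally that $r^w$ vanishes on these supports and that $\max_w\|r^w\|\to0$. Then every efficient denoiser has $\max_w\mathbb E\|\hat x-x^w\|^2\ge c^2K/8$ for all large $k$.

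*Proof.* Consider the following test on $\beta\in\{\pm1\}^K$. Run the denoiser on $x_0+\sum_i\beta_i\psi_i+\xi$, choose $i$ uniformly, and accept if $\operatorname{sign}\langle\hat x-x_0,\psi_i\rangle\ne\beta_i$. The bits read by the denoiser can be sampled in polynomial time, with negligible error in total variation.

For uniform $\beta$ the test accepts with probability at least $1/7$, as in Proposition 1. For $\beta=\beta(w)$ with uniform $w$, it therefore accepts with probability at least $1/7-o(1)$. Adding $r^w$ changes the law of the observation by at most $\|r^w\|$ in total variation. So on input $x^w+\xi$ the expected number of wrong signs is eventually at least $K/8$. Each wrong sign contributes at least $c^2$ to the squared error. ∎

**Theorem 4.** Assume that one-way functions exist, and let $\eta>0$. There are a rational orthogonal dictionary $D$, a sparsity $s$, and an infinite set of multiples $N$ of $n$ on which

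$$\mathsf R(0)\le N^{\eta},$$

while every efficient denoiser satisfies

$$\sup_{x\in\mathcal M_0}\mathbb E\|\hat x-x\|^2\ge N^{1-\eta}$$

for all large $N$ in this set.

The trivial estimator $\hat x=y$ has error $N$, so this separation is nearly the largest possible.

*Proof.* Choose $a\ge3$ with $3/(a+1)<\eta$, and apply Proposition 2 to the system of Lemma 4.

A cycle on words of length $h$ has at least $h^a$ steps, so its signal has length $N\ge h^{a+1}$. Given $N$, the cycle is determined by its first word. Hence $\mathcal M_0$ is a union of at most $2NB^{N^{1/(a+1)}}$ lines. Lemma 5 gives $\mathsf R(0)=O(N^{1/(a+1)})$.

Now take $h=nk^\gamma$ and $N=\ell(2h+2)h^a$, with $k$ large. The cycles in Lemma 4(3) give signals in $\mathcal M_0$ that satisfy the hypotheses of Lemma 6, with $K=h^{a-2}$ and $\|r^w\|\le2^{-h}\sqrt N$. Every efficient denoiser therefore has error $\Omega(h^{a-2})=\Omega(N^{1-3/(a+1)})$. ∎

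*Remark.* Some complexity assumption is needed here. If $\mathrm P=\mathrm{NP}$, the best sequence of supports can be found in polynomial time, and the estimator of Lemma 5 is efficient.

### 5.3 Images

Definition 1 applies unchanged to square periodic images with $N$ pixels and patches of $n$ pixels. For images, hardness appears already at a tolerance that Theorem 1 handles in polynomial time.

**Theorem 5.** Assume that one-way functions exist, and let $\eta>0$. There are a dictionary of $2\times2$ patches and an infinite set of image sizes $N$ such that, with $s=1$,

$$\mathsf R(1/N)\le N^\eta,$$

while every efficient denoiser has $\sup_{x\in\mathcal M_0}\mathbb E\|\hat x-x\|^2\ge N^{1/2-\eta}$ for all large $N$ in this set.

The proof is in Appendix D.

## 6 Discussion

### 6.1 Relation to other methods

Several ingredients of Section 3 are classical. They include segmentation by dynamic programming [3], adaptive partitions [6], penalized selection [5, 7], and the use of a hardest rectangular subproblem [9]. Localization by Gaussian sample splitting is also used in [17]. What appears to be new is the use of bridges together with the exchange argument of Lemma 2. This compares an estimator with the minimax error without computing that error.

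Encoding words by matrices and simulating machines by piecewise linear maps go back to [19] and [16]. Computation in tilings goes back to [4], and [15] treats the control of periods. One-way functions were used in [13] to prove hardness of posterior sampling. The new step in Section 5 is to enforce an arbitrary linear machine by a single sparsity count in a single orthonormal basis.

### 6.2 Further extensions

We do not know how much of the factor $s\log(mN\sigma/\tau)\log N$ is necessary. Algorithm 1 is also not practical as it stands, since its exponent grows with $s$. It would be useful to know whether an iterative method, such as the ADMM pursuit of [2], has a comparable guarantee for natural dictionaries.

The hard dictionaries of Section 5 are artificial, and their tolerances are small. Theorem 5 leaves open the case of images with larger tolerance, and the case of specific image dictionaries such as the DCT.

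## Appendix A: Proof of Theorem 2

For $\mathcal W\subset\mathbb R^\nu$, a *$\mathcal W$-sequence* is a sequence in which every $\nu$ consecutive terms form a vector of $\mathcal W$.

**Lemma 7.** Let $\nu\ge3$, and let $\mathcal W=W_1\cup\dots\cup W_K$ be a union of rational subspaces of $\mathbb R^\nu$ with $e_\nu\notin\mathcal W$. One can compute $L$, $s$ and a rational orthogonal $D$ with the following property. A periodic signal has all its patches $s$-sparse if and only if, up to a shift, it is obtained from a periodic $\mathcal W$-sequence by inserting $L-1$ zeros after each term.

*Proof.* **A matrix that tests membership.** Let $W$ be a proper rational subspace, and let $f_1,f_2,\dots$ be a rational basis of the linear forms vanishing on it. Consider the forms $\sum_ij^{\,i-1}f_i$ for $j=1,2,\dots$. All of them vanish on $W$, and fewer than $\nu$ vanish at any given vector outside $W$.

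Put $z=(K+5)\nu$ and $\kappa=5Kz$. Let $b>\kappa(\kappa+1)$ be a power of $4$. Form a matrix whose rows are $z$ such forms for each $W_i$, and $5z+\nu b$ such forms for $W=\{0\}$. Scale it by a positive rational number so that its norm is less than one.

By diagonalization and Lagrange's four-square theorem, a positive definite rational form on $\mathbb R^\nu$ is a sum of $4\nu$ squares of rational linear forms. We can therefore append $4\nu$ rational rows to get $F\in\mathbb Q^{Q\times\nu}$ with $F^TF=I$.

The vector $Fv$ has at least $z$ zeros if $v\in\mathcal W$, and fewer than $z$ otherwise. If $v\ne0$, it has at most $Kz+5\nu\le(K+1)z$ zeros. With $s=5(Q-z)$, we obtain

$$
5\|Fv\|_0\le s\iff v\in\mathcal W,\qquad 5\|Fv\|_0\ge s-\kappa\ \ (v\ne0),\qquad 4Q+\nu b\le s.\tag{3}
$$

**Orthogonal completion.** Complete $F$ to a rational orthogonal matrix $[F\ F']$ by Householder reflections. Let $w_1,\dots,w_5$ be the columns of the orthogonal matrix

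$$
\frac1{75}\begin{pmatrix}16&-15&-62&2&36\\15&0&-30&30&-60\\12&20&16&64&27\\50&50&0&-25&0\\50&-50&25&0&0\end{pmatrix}.
$$

Only $w_1$ has no zero entry. Define an orthogonal matrix $O$ of order $5Q$ as follows. Its $\nu$ *test columns* are $w_1\otimes Fe_i$. Its $q=5Q-\nu$ *idle columns* are $w_j\otimes Fe_i$ for $2\le j\le5$, and $e_j\otimes F'e_i$ for $1\le j\le5$. Each idle column has at most $4Q$ nonzero entries.

Let $H$ be the normalized Hadamard matrix of order $b$, which is rational. Since $\|Hu\|_\infty^2\le\|u\|_0\|u\|^2/b$, it obeys the uncertainty principle [10]:

$$\|u\|_0\,\|Hu\|_0\ge b\qquad(u\ne0).\tag{4}$$

**The dictionary.** Choose $L>sq+b$ with $L\equiv1\pmod b$, and put $n=\nu L$. Index the positions of a patch by $-(\nu-1)L,\dots,L-1$. Let $D^T$ act as the direct sum of the following maps.

- The matrix $O$, with test columns at the positions $-(\nu-1)L,\dots,-L,0$ and idle columns at $-q,\dots,-1$.
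- Copies of $H$ on consecutive blocks that fill the positions strictly between $-2L$ and $-L$.
- The identity on all other positions, which include $1,\dots,L-1$.

A patch $u$ is $s$-sparse exactly when $\|D^Tu\|_0\le s$.

**Sufficiency.** Take a $\mathcal W$-sequence with inserted zeros. If its terms fall on the test positions of a patch, the patch has $5\|Fv\|_0\le s$ nonzero coefficients, for some $v\in\mathcal W$. Otherwise at most one term falls on an idle position, and every other term contributes at most $b$ coefficients. The total is then at most $4Q+\nu b\le s$.

**Necessity.** Let $x\ne0$ be periodic with all patches $s$-sparse. Put

$$v(t)=(x_{t-(\nu-1)L},\dots,x_{t-L},x_t).$$

Call $t$ *clean* if $v(t)\ne0$ and $x_{t-q}=\dots=x_{t-1}=0$. For a clean $t$, consider the patch whose position $0$ is at $t$. The block $O$ contributes exactly $5\|Fv(t)\|_0$ nonzero coefficients. By (3),

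$$v(t)\in\mathcal W,\ \text{ and all the other blocks together contribute at most }\kappa.\tag{5}$$

We first show that a clean index exists, and that any $b$ consecutive samples include at most $\kappa+1$ nonzeros. The identity block shows that any $L-1$ consecutive samples include at most $s$ nonzeros.

Take an interval of length $b$ on which $x$ does not vanish, and start at its first nonzero sample. Move to the preceding nonzero sample for as long as it is at distance at most $q$. Since $sq+1\le L-1$, fewer than $s$ moves are possible. We therefore stop at a clean index $t$, and the interval lies in $[t,t+L-1]$. By (5), the samples $x_{t+1},\dots,x_{t+L-1}$ include at most $\kappa$ nonzeros. This proves both claims.

Now let $t$ be any clean index. The content $u$ of each Hadamard block has $\|u\|_0\le\kappa+1$ and $\|Hu\|_0\le\kappa$, so $u=0$ by (4). Thus $x$ vanishes strictly between $t-2L$ and $t-L$. Also $v(t-L)\ne0$, since otherwise $v(t)\in\mathcal W$ would be a nonzero multiple of $e_\nu$. Hence $t-L$ is clean.

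By induction, to the left of $t-L$ the signal vanishes off $t+L\mathbb Z$, and $v(t-jL)\in\mathcal W$ for all $j\ge0$. Since $x$ is periodic and nonzero, its period is a multiple of $L$, and both properties hold everywhere. ∎

*Proof of Theorem 2.* Put $p=4d$ and $\nu=4p$. Encode $\zeta=(\zeta^1,\dots,\zeta^d)$ by the block

$$\pi(\zeta)=(\zeta^d,\dots,\zeta^1,\zeta^1,\dots,\zeta^d,0,\dots,0)\in\mathbb R^{p},$$

a palindrome followed by $2d$ zeros. Let $\mathcal W$ consist of all windows of length $\nu$ in the strings $\pi(\zeta_1)\cdots\pi(\zeta_5)$, where $\zeta_1,\dots,\zeta_5$ is a run. This is a finite union of rational subspaces, one for each position of the window and each sequence of rules. Encoded runs are $\mathcal W$-sequences. We prove the converse for periodic sequences.

In a run, zero is followed by zero. So if a vector of $\mathcal W$ has $2p$ consecutive zeros, all its later entries vanish. In particular $e_\nu\notin\mathcal W$, and a nonzero periodic $\mathcal W$-sequence never has $2p$ consecutive zeros.

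Fix such a sequence. A *parsing* of a window is a way of exhibiting it as an element of $\mathcal W$. It determines block boundaries modulo $p$. Take a parsing of the window $[t,t+4p)$. Its block starting in $[t+p,t+2p)$ is nonzero, since otherwise there would be $2p$ consecutive zeros. Let $j$ be a nonzero position in that block.

Now take any parsing of the window starting at $t$ or at $t+1$. The palindrome containing $j$ lies inside that window, together with $2d$ zeros on either side. Its nonzero positions are thus exactly those reachable from $j$ through nonzero positions by jumps of length at most $2d$. This set does not depend on the parsing, and it is symmetric about the center of the palindrome. It therefore determines the block boundaries.

It follows that all parsings of all windows have the same boundaries. In particular, every period of the sequence is a multiple of $p$. Any two consecutive blocks lie in a common window, so they are related by a rule. The sequence is thus a shift of an encoded run. Apply Lemma 7, put $\ell=pL$, and let $E\zeta$ be $\pi(\zeta)$ with the zeros inserted. ∎

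## Appendix B: Proof of Proposition 2

For a word $u$ over $\{1,\dots,B\}$, put $\operatorname{val}(u)=\sum_iu_iB^{i-1}$. This map is injective on the set of all finite words, and $\operatorname{val}(u)\le2B^{|u|}$.

The machine acts on vectors $e_q\otimes(c,X,Y,Z)$. Here $q$ is a state of the automaton or one additional state $*$. Each guard fixes the state, and two kinds of rule impose a further equation.

- **(R1)** For each transition $q\to q'$ on reading $(i,j)$, pass from $q$ to $q'$ with
$$(c,X,Y,Z)\mapsto2\,\bigl(c,\ (X-ic)/B,\ BY+jc,\ 0\bigr).$$
- **(R2)** From an accepting state with label $\beta$, if $X=0$, pass to $*$ with registers $(c,0,Y,\beta c)$.
- **(R3)** For each letter $j$, stay in $*$ with
$$(c,X,Y,Z)\mapsto\tfrac12\bigl(c,\ BX+jc,\ (Y-jc)/B,\ 4BZ\bigr).$$
- **(R4)** From $*$, if $Y=0$, pass to the initial state with registers $(c,X,0,0)$.

A nonzero periodic run has no zero term, so its state is always well defined. The matrices of (R1) are lower triangular with diagonal $(2,\,2/B,\,2B,\,0)$. Those of (R3) are lower triangular with diagonal $(1/2,\,B/2,\,1/(2B),\,2B)$. No product of matrices of one of these kinds has eigenvalue $1$. Hence the run cannot use only (R1) or only (R3). It therefore splits into *rounds*: some steps (R1), one step (R2), some steps (R3), and one step (R4).

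A round starts in the initial state with registers $(c,X,0,0)$. Its steps (R1) spell an accepted pair $u\to u'$ of words of some length $h$. The guard of (R2) says precisely that the starting registers satisfy $X=c\operatorname{val}(u)$. In particular $c\ne0$. At this point $Y/c$ is the value of the reversal of $u'$.

By injectivity of $\operatorname{val}$, the guard of (R4) forces the steps (R3) to spell that reversal. So there are exactly $h$ of them, and the round ends with registers $(c,\,c\operatorname{val}(u'),0,0)$ for the original $c$. Conversely, every step $u\to u'$ gives such a round, of length $2h+2$. Nonzero periodic runs thus correspond to cycles, up to scale and shift.

Normalize $c=\frac12(4B)^{-h}$ at the start of a round. Then the registers $c,X,Y$ never exceed $2B^h\cdot2^h\cdot\frac12(4B)^{-h}=2^{-h}$ in absolute value. The register $Z$ vanishes outside the state $*$. In that state it takes the values $\frac12\beta(2B)^{i-h}$ for $i=0,\dots,h$.

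Apply Theorem 2. Let $\psi_j$ be the encoding of these values of $Z$ in round $j$, taken with $\beta=1$. Then

$$\|\psi_j\|^2=\frac12\sum_{i=0}^h(2B)^{-2i}\in[1/2,1].$$

Let $r$ collect the encodings of $c,X,Y$. All three assertions follow. ∎

## Appendix C: Proof of Lemma 4

Compute $G$ by a one-tape Turing machine with the following conventions. It starts on a blank cell 1, with $w$ in cells $2,\dots,k+1$. It halts on cell 1, with $G(w)=(b,w')$ in cells $1,\dots,k+1$ and blanks elsewhere. For a suitable $\gamma\ge2$ and all $k\ge2$, it uses fewer than $k^\gamma$ moves and cells.

A word of length $h\ge2$ has $a+2$ tracks. Each of the first $a$ tracks contains exactly one marker. The positions of these markers are the base-$h$ digits of the time. The next track stores a configuration and never changes. The last track holds the current configuration.

A step increments the time modulo $h^a$ and updates the last track as follows.

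- If the two lowest digits are not both $h-1$, the machine makes one move, or stays put if it has halted. The label is zero.
- Otherwise the machine must have halted with a bit $b$ in cell 1, and the label is $(-1)^b$. If the time is maximal, the stored configuration is copied to the last track. If not, cell 1 is erased and the machine returns to its initial state.

Each condition compares nearby letters of the two words, or asks which markers are in the last cell. A deterministic finite automaton can check all cases in parallel and select the relevant one at the end.

Properties 1 and 2 hold by construction. For property 3, start at time zero with the initial configuration on $w$ in both configuration tracks. ∎

## Appendix D: Proof of Theorem 5

Choose $a\ge3$ with $1/a<\eta$, and take the word system of Lemma 4. Constants below may depend on this system.

**Local rules.** Consider a periodic $H\times H$ array of cells. Each cell holds a symbol from a finite set, subject to the following rules.

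1. A cell is a *tape cell* or *blank*, and this type is constant along columns. A *tape* is a horizontal run of tape cells with a blank cell on both sides.
2. A tape cell holds a letter and a state of the automaton. The state results from reading this letter and the letter below it. The reading starts from the state of the left neighbor, or from the initial state if that neighbor is blank. The last cell of a tape holds an accepting state.
3. Every cell holds a parity bit. It is zero in the first cell of a tape. In any other cell it differs from that of the left neighbor.
4. Every cell holds a sign, which is constant along rows. Below the last cell of a tape with label $\beta$, the sign is $\beta$ if $\beta\ne0$, and is unchanged otherwise.
5. Every cell holds a bit that is constant along rows and a bit that is constant along diagonals. In the last cell of a tape, both equal 1 if the time is maximal, and both equal 0 otherwise.

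All these rules are constraints on $2\times2$ groups of cells.

Let $H=h^a$ with $h$ an odd prime. Since $H$ is odd, Rule 3 forces a tape to exist. The successive rows of any tape form a cycle of $H$ steps. Its word length $h'\ge2$ therefore satisfies $h'^a\mid h^a$, so $h'=h$. The time on this tape is maximal in exactly one row.

By Rule 5, exactly one row and one diagonal are marked, and every tape ends in the column where they meet. So there is exactly one tape in each row. The array is determined by this meeting point and by the word and sign in its row. Hence there are at most $2H^2B^h$ valid arrays.

**The dictionary.** Replace each cell by a $2\times2$ block of pixels, so that $N=4H^2$. As pixel values, use a different prime for each pair of a symbol and a corner of the block. The atoms are all $2\times2$ patches that occur in the pixel array of some allowed $2\times2$ group of cells.

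Suppose that every patch of an image is an atom. The corner labels then alternate consistently, so the image splits into blocks, each encoding one symbol. The patches that meet four blocks enforce the rules. The image is thus a shift of the encoding of a valid array. Let $\mathcal C$ be the union of the lines spanned by such images. It consists of at most $8H^2B^h$ lines.

**The minimax error.** Let $\delta(x)\le\varepsilon$. Each patch $p$ of $x$ is within $2\varepsilon$ of $c_pd_p$, for some atom $d_p$ and scalar $c_p$. Two adjacent patches $p,p'$ share two pixels. On these pixels their atoms restrict to ordered pairs of distinct primes, and two such pairs are either equal or linearly independent.

If the pairs are equal, then $|c_p-c_{p'}|=O(\varepsilon)$. If they are independent, then both $c_p$ and $c_{p'}$ are $O(\varepsilon)$. In either case adjacent scalars differ by $O(\varepsilon)$, so all the scalars agree up to $O(\sqrt N\varepsilon)$.

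If the independent case occurs somewhere, then $\|x\|=O(N\varepsilon)$. Otherwise the atoms fit together into one image, and $x$ is within $O(N\varepsilon)$ of a multiple of it. In both cases $\operatorname{dist}(x,\mathcal C)=O(N\varepsilon)$. Lemma 5 gives

$$\mathsf R(1/N)=O(h)=O(N^{1/(2a)}).$$

**Efficient denoisers.** Given a large $k$, let $h$ be the least odd prime that is at least $k^\gamma$. For $w\in\{0,1\}^k$, place the cycle of Lemma 4(3) in the first $h$ columns. This gives a valid array. Its rows split into $K=h^{a-2}$ bands of $h^2$ rows each, and band $i$ has sign $\beta_i(w)$. Apart from this sign, the blank cells do not depend on $w$.

Multiply the encoded image by a scalar $c>0$. The result lies in $\mathcal M_0$ and has the form

$$x_0+\sum_{i=1}^K\beta_i(w)\psi_i+r^w .$$

Here $r^w$ is the part in the tape columns. On the blank part of band $i$, the vectors $x_0$ and $\psi_i$ are the half-sum and half-difference of the two possible versions of the band.

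The vector $\psi_i$ has $4h^2(H-h)$ nonzero entries, each of size $\Theta(c)$. Choose a rational $c$ with $c^2=\Theta(1/(h^2H))$, so that all the norms $\|\psi_i\|$ lie between a positive constant and 1. Then

$$\|r^w\|^2=O(c^2hH)=O(1/h).$$

By Lemma 6, every efficient denoiser has error $\Omega(h^{a-2})=\Omega(N^{1/2-1/a})$. ∎
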